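\documentclass[letterpaper,10pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{combelow}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\title{A short proof of uniqueness and boundedness of training sizes in context-aware multi-fidelity Monte Carlo estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Context-aware multi-fidelity Monte Carlo methods divide a computational budget between training low-fidelity models and sampling. Farca\cb{s}, Peherstorfer, Jenko, Neckel, and Bungartz showed that, under convexity and stationarity conditions, the training sizes that sequentially minimize their error bound are unique and remain bounded as the budget grows. This note gives a shorter proof under the same hypotheses. A classical identity from fractional programming turns the budget into a linear penalty, so that the objective is never differentiated and no cases have to be distinguished. The bound for the entire hierarchy then follows from one chain of inequalities, which compares each optimal training size with a single training sample. This bound is explicit and holds whenever the cost rates are unbounded, with or without convexity.
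\end{abstract}

\section{Introduction}\label{sec:intro}

Monte Carlo estimation with an expensive high-fidelity model can be accelerated by using cheap, correlated low-fidelity models as control variates; see the survey \cite{PWG18}. When the low-fidelity models are learned from high-fidelity data, training and sampling draw on the same budget, and one has to decide how much of it to spend on each.

This note revisits the answer given by Farca\cb{s}, Peherstorfer, Jenko, Neckel, and Bungartz \cite{FPJNB}. Their context-aware multi-fidelity Monte Carlo (CA-MFMC) method adds low-fidelity models one at a time and selects each training size by minimizing an upper bound on the mean-squared error (MSE). Their main theoretical result, \cite[Propositions~1--4]{FPJNB}, says that these training sizes exist, are unique, and are bounded independently of the budget. We prove all four propositions by a shorter argument.

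The underlying multi-fidelity Monte Carlo (MFMC) estimator comes from \cite{NW14,PWG16}. Peherstorfer \cite{Pe19} added training costs and obtained uniqueness and boundedness for one low-fidelity model with algebraic rates. Context-aware sampling is also studied in the theses \cite{Fa20,Ko23}, and related trade-offs arise in importance sampling \cite{AP20} and for polynomial-chaos control variates \cite{YFWG22}. We compare our argument with the proofs in the arXiv version of \cite{FPJNB}, whose numbering we use. We are not aware of a later simplification of them.

In \cite{FPJNB}, uniqueness is obtained by differentiating a quotient twice and examining three cases. The bound for one model takes a second case analysis, with subcases for the size of the budget and the position of the minimizer. For hierarchies, that bound is applied inductively. From the second model on, however, it depends on the budget through the preceding training size, and the control of this dependence is not written out. We replace the quotient by a sum, using the parametric reformulation of Jagannathan \cite{Ja66} and Dinkelbach \cite{Di67}. That device, and the uniqueness it gives for strictly convex numerators, are standard in fractional programming. Comparing a minimizer with a fixed feasible point is standard too. Our contribution is the observation that these two devices suffice for the whole hierarchy if the induction is run on the \emph{evaluation costs} of the models. The costs are dominated by a linear recurrence in which the budget does not appear.

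Section~\ref{sec:prelim} recalls the estimator and states the result to be proved. Section~\ref{sec:main} contains the complete proof, which relies on no cited result. Section~\ref{sec:examples} discusses two examples, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

We recall the static estimator and then the sequential training problem of \cite{FPJNB}.

\subsection{Multi-fidelity Monte Carlo estimation with given models}

Consider a high-fidelity model $f^{(0)}$ and low-fidelity models $f^{(1)},\dots,f^{(k)}$ with scalar outputs and a common random input. Let $\sigma_0^2$ be the variance of $f^{(0)}$, let $\rho_j$ be the correlation coefficient of $f^{(j)}$ and $f^{(0)}$, and let $w_j>0$ be the cost of one evaluation of $f^{(j)}$. Set $w_0=1$ and $\rho_{k+1}=0$. Suppose that $1=\rho_0^2>\dots>\rho_k^2>0$ and that $(\rho_j^2-\rho_{j+1}^2)/w_j$ is strictly increasing in $j$. With budget $p$, optimal coefficients, and optimal real-valued sample sizes, the MFMC estimator of the mean of $f^{(0)}$ has the error \cite{PWG16}
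\begin{equation}\label{eq:mse}
\mathrm{MSE}=\frac{\sigma_0^2}{p}\Bigg(\sum_{i=0}^k\sqrt{w_i(\rho_i^2-\rho_{i+1}^2)}\Bigg)^2
\le\frac{(k+1)\sigma_0^2}{p}\sum_{i=0}^k w_i(1-\rho_{i+1}^2).
\end{equation}
The upper bound follows from the Cauchy--Schwarz inequality and $\rho_i^2\le1$. We use \eqref{eq:mse} only to explain the objective below.

\subsection{Context-aware estimation with sequentially trained models}\label{sec:problem}

Now let model $j$ be trained with $n$ high-fidelity evaluations, which are deducted from the budget. Its correlation $\rho_j(n)$ and its cost $w_j(n)>0$ then depend on $n$. As in \cite{FPJNB}, training sizes are real numbers, and the following assumptions hold throughout. The rates $a_j$ and $b_j$ are the products written $c_{a,j}r_{a,j}$ and $c_{c,j}r_{c,j}$ there. They do not depend on $p$.

\begin{assumption}\label{as:acc}
For $j=1,\dots,k$, we have $1-\rho_j^2(n)\le a_j(n)$, where the accuracy rate $a_j:(0,\infty)\to(0,\infty)$ is nonincreasing and of class $C^2$.
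\end{assumption}

\begin{assumption}\label{as:cost}
For $j=1,\dots,k$, we have $w_j(n)\le b_j(n)$, where the cost rate $b_j:(0,\infty)\to(0,\infty)$ is nondecreasing and of class $C^2$.
\end{assumption}

Suppose that $n_1^*,\dots,n_{j-1}^*$ have been selected. Write $w_0^*=1$ and $w_i^*=w_i(n_i^*)$, and put
\[
p_{j-1}=p-\sum_{i=1}^{j-1}n_i^*,\qquad
\kappa_{j-1}=\sum_{i=1}^{j-1}w_{i-1}^*\big(1-\rho_i^2(n_i^*)\big)\ge0,\qquad
h_j(n)=w_{j-1}^*a_j(n)+b_j(n).
\]
Step $j$ selects a minimizer $n_j^*$ of
\begin{equation}\label{eq:objective}
u_j(n)=\frac{\kappa_{j-1}+h_j(n)}{p_{j-1}-n},\qquad n\in I_j=[1,p_{j-1}-1].
\end{equation}
The reason is \eqref{eq:mse}: applied to the first $j$ low-fidelity models and the remaining budget $p_{j-1}-n$, it gives $\mathrm{MSE}\le(j+1)\sigma_0^2u_j(n)$. Step $j$ is defined only if $I_j$ is nonempty. This is understood in every statement about it, here as in \cite{FPJNB}; see also Remark~\ref{rmk:feasible}.

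The result of \cite{FPJNB} involves the two conditions
\begin{align}
&h_j''>0\text{ on }I_j,\label{eq:C1}\\
&h_j''>0\text{ on }(0,\infty)\quad\text{and}\quad h_j'(\bar n_j)=0\text{ for some }\bar n_j>0,\label{eq:C2}
\end{align}
and consists of the following claims.
\begin{itemize}
\item[(A)] If \eqref{eq:C1} holds, then $u_j$ has exactly one minimizer \cite[Propositions~1 and~3]{FPJNB}.
\item[(B)] If \eqref{eq:C2} holds for $j=1$, then $\bar n_1$ is unique and $n_1^*\le\max\{1,\bar n_1\}$, a bound independent of $p$ \cite[Proposition~2]{FPJNB}.
\item[(C)] If \eqref{eq:C2} holds for $j=1,\dots,k$, then $n_1^*,\dots,n_k^*$ have upper bounds independent of $p$ \cite[Proposition~4]{FPJNB}.
\end{itemize}

\section{Uniqueness and boundedness of the training sizes}\label{sec:main}

We first remove the quotient from \eqref{eq:objective}. We then treat a single training step, and finally the hierarchy.

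\subsection{Setup with a linear penalty}

The next lemma is the reformulation of \cite{Ja66,Di67} in our setting.

\begin{lemma}\label{lm:penalty}
The function $u_j$ attains a minimum value $\lambda_j>0$ on $I_j$, and every minimizer of $u_j$ also minimizes
\[
g_j(n)=h_j(n)+\lambda_jn
\]
on $I_j$.
\end{lemma}

\begin{proof}
The function $u_j$ is positive and continuous on the compact interval $I_j$. Clearing the denominator in $u_j(n)\ge\lambda_j$ gives $g_j(n)\ge\lambda_jp_{j-1}-\kappa_{j-1}$ on $I_j$, with equality at the minimizers of $u_j$.
\end{proof}

The number $\lambda_j$ depends on the budget, but only its sign will be used.

\subsection{Training one low-fidelity model}

\begin{proposition}\label{prop:one}
Under \eqref{eq:C1}, the minimizer $n_j^*$ is unique. Under \eqref{eq:C2}, the point $\bar n_j$ is unique, $n_j^*\le\max\{1,\bar n_j\}$, and $b_j(n)\to\infty$ as $n\to\infty$.
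\end{proposition}

\begin{proof}
Under \eqref{eq:C1}, the function $g_j$ is strictly convex on $I_j$, so it has at most one minimizer there. By Lemma~\ref{lm:penalty}, $u_j$ has exactly one.

Under \eqref{eq:C2}, the derivative $h_j'$ is strictly increasing. Hence $\bar n_j$ is its only zero, and $g_j$ is strictly increasing on $[\bar n_j,\infty)$. If $n_j^*$ exceeded $\max\{1,\bar n_j\}$, that point would lie in $I_j$ and give a smaller value of $g_j$, contrary to Lemma~\ref{lm:penalty}. Finally, $h_j'(n)\ge h_j'(\bar n_j+1)>0$ for $n\ge\bar n_j+1$, so $h_j(n)\to\infty$. Since $a_j$ is nonincreasing, $b_j=h_j-w_{j-1}^*a_j$ tends to infinity as well.
\end{proof}

This proves (A). It also proves (B), because $h_1=a_1+b_1$ does not involve $p$.

\subsection{Training two or more low-fidelity models}

For $j\ge2$, the point $\bar n_j$ may vary with $p$ through the weight $w_{j-1}^*$. The property $b_j(n)\to\infty$ does not vary with $p$, and it is all that we need from \eqref{eq:C2}. Define
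\begin{equation}\label{eq:recurrence}
W_0=1,\qquad W_j=W_{j-1}a_j(1)+b_j(1),\qquad N_j=\sup\{n\ge1: b_j(n)\le W_j\}
\end{equation}
for $j=1,\dots,k$. These quantities are determined by the rates alone. We have $N_j\ge1$, and $N_j$ is finite if $b_j(n)\to\infty$.

\begin{proposition}\label{prop:hierarchy}
For every budget $p$ and every sequential choice of minimizers of \eqref{eq:objective},
\[
w_j^*\le W_j\quad\text{and}\quad n_j^*\le N_j,\qquad j=1,\dots,k.
\]
\end{proposition}

\begin{proof}
We have $w_0^*=W_0$. Suppose that $w_{j-1}^*\le W_{j-1}$. Lemma~\ref{lm:penalty} gives $g_j(n_j^*)\le g_j(1)$, and hence $h_j(n_j^*)\le h_j(1)$ because $n_j^*\ge1$. Therefore
\begin{equation}\label{eq:chain}
w_j^*\le b_j(n_j^*)\le h_j(n_j^*)\le h_j(1)\le W_{j-1}a_j(1)+b_j(1)=W_j.
\end{equation}
This closes the induction, and $b_j(n_j^*)\le W_j$ gives $n_j^*\le N_j$.
\end{proof}

If \eqref{eq:C2} holds for all $j$, then every $N_j$ is finite by Proposition~\ref{prop:one}. This proves (C) and completes the proof of \cite[Propositions~1--4]{FPJNB}.

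\begin{rmk}\label{rmk:feasible}
All $k$ steps are defined once $p\ge1+N_1+\dots+N_k$. Indeed, the bounds for the first $j-1$ steps give $p_{j-1}\ge1+N_j\ge2$, so $I_j$ is nonempty.
\end{rmk}

\begin{rmk}
The chain \eqref{eq:chain} uses neither convexity nor derivatives. Lemma~\ref{lm:penalty} and Proposition~\ref{prop:hierarchy} hold with the same proofs when $I_j$ is replaced by a finite subset containing $1$, such as its integer points. The constants $N_j$ are not meant to be sharp.
\end{rmk}

\section{Examples and discussion}\label{sec:examples}

Two examples show the scope of the argument. Neither is needed for (A)--(C).

\subsection{Algebraic rates with concave costs}

Let $a_j(n)=c_{a,j}n^{-\alpha_j}$ and $b_j(n)=c_{c,j}n^{\beta_j}$ with positive constants and exponents. For $k=1$, this is the setting of \cite{Pe19}. If $\beta_j<1$, then $h_j''(n)<0$ for large $n$, so \eqref{eq:C2} fails. This happens for the support vector regression model ($\beta_j=0.5696$) and the neural network ($\beta_j=0.0501$) in \cite[Section~4]{FPJNB}, where \eqref{eq:C1} is checked numerically up to a finite budget.

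The argument above needs no such check. The function $t\mapsto g_j(e^t)$ is a positive combination of $e^{-\alpha_jt}$, $e^{\beta_jt}$, and $e^t$, so it is strictly convex. By Lemma~\ref{lm:penalty}, $n_j^*$ is unique for every budget. Since $b_j(n)\to\infty$, Proposition~\ref{prop:hierarchy} gives the budget-independent bound $n_j^*\le(W_j/c_{c,j})^{1/\beta_j}$.

\subsection{A bounded cost rate}

Without growth of the cost rate, strict convexity does not imply boundedness. Take $k=1$, $c>0$, and
\[
a_1(n)=\frac{2c}{n+1},\qquad b_1(n)=\frac{cn}{n+1}.
\]
Then $h_1(n)=c+c/(n+1)$ has a positive second derivative on $(0,\infty)$, and
\[
u_1'(n)=c\,\frac{(n+2)^2-(p+2)}{(n+1)^2(p-n)^2}.
\]
For $p\ge7$, the minimizer is therefore $n_1^*=\sqrt{p+2}-2$, which tends to infinity with $p$.

\section{Conclusions}\label{sec:conclusions}

In each step of CA-MFMC, the budget acts as a positive linear penalty on the training size. Adding this penalty preserves strict convexity, which gives uniqueness. Its sign ensures that the optimal training size has a value of $h_j$ no larger than that of a single sample, which bounds the evaluation costs through \eqref{eq:recurrence}. When the cost rates are unbounded, the same inequalities bound the training sizes. This recovers the result of \cite{FPJNB} in full and shows that its boundedness conclusion needs only growth of the cost rates.

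\end{document}
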